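\documentclass[aps,prb,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}

\newcommand{\rr}{\mathbf r}
\newcommand{\RR}{\mathbf R}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\newcommand{\PF}{\mathrm F}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Cost of Neural Flux Attachment: From Completeness to Sharp Error Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much does it cost to build bosons out of flux-attached fermions? ChernFormer, a fermionic transformer multiplied by a fixed Chern--Simons phase, is known to be complete in $L^2$ at fixed particle number. We strengthen this statement to matching upper and lower error bounds. Finite networks are complete in the energy norm $H^1$ and in no $H^s$ with $s>1$. If the backbone has slope at most $L$, the best squared error for a regular target is asymptotic to $\pi\cC_4/(6L^2)$ in $L^2$ and equals $2\pi\cC_2/[\ln L+\ln\ln L+O(1)]$ in $H^1$. Here $\cC_2$ and $\cC_4$ are explicit integrals of the target at particle contact. For a gapped ground state with contact $\cC_*>0$, the least slope and the least local-energy fluctuation compatible with an energy error $\delta$ are both of exact order $\delta\exp(\pi\cC_*/\delta)$. We also remove the restriction to fixed particle number. For a repulsive finite-range gas at any density, the best energy error per particle is of exact order $1/\ln K$, uniformly in the system size, where $K$ is the slope of the pair-correlation hole. The lower bounds hold for every Lipschitz backbone. Two attention blocks and one determinant attain the upper bounds.
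\end{abstract}

\maketitle

\section{Introduction}

A completeness theorem says that a variational family comes arbitrarily close to every state. For neural wave functions \cite{CarleoTroyer,Pfau,Psiformer}, the practical value of such a theorem depends on the meaning of ``close.'' An overlap tests the wave function, the energy tests its first derivatives, and the Monte Carlo error bar on the energy tests its second derivatives. A family can pass the first test cheaply and still fail the last.

Badalyan, Nazaryan, and Sedrakyan \cite{BNS} proposed ChernFormer, which turns a fermionic transformer into a planar bosonic state by attaching a phase vortex to each pair. Their main result is that this map is an $L^2$ isometry, so that a universal backbone gives an $L^2$-complete bosonic family at fixed particle number. They noted that every finite network vanishes at contact and approached a product condensate through a shrinking logarithmic hole. Their energy statement concerns that target and assumes that the network also approximates derivatives. They did not determine the cost of the approximation.

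More is known for fermions. Representations by a Vandermonde determinant times a symmetric function were developed by Hutter \cite{Hutter} and Fu \cite{Fu}. Carleo and Rossi \cite{CarleoRossi} proved that one such determinant is complete in $H^1$ and $H^2$ in the plane, and they left the dependence of approximation rates on particle number open. The logarithmic cutoff used in Refs.~\cite{BNS,CarleoRossi} is also standard in the theory of anyons \cite{LundholmSolovej}.

Holes of prescribed size have their own literature. Removing a thin tube of codimension two shifts a Laplace eigenvalue by an inverse logarithm \cite{ChavelFeldman,Courtois}. The energy of the dilute planar Bose gas has the same form \cite{LiebYngvason,FGJMO}. Ataei, Fournais, and Solovej \cite{AFS} recently proved that the thermodynamic energy of hard-core anyons is continuous at zero core radius. A neural state has no prescribed core, and the gas it describes need not be dilute, so these results do not give its best error.

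Three questions therefore remain. In which norms is ChernFormer complete? What is the least cost of a given accuracy? Does the approximation survive when the number of particles grows at fixed density?

The answers are as follows. (i) Finite networks are complete in $H^1$, and this is the endpoint. We identify their closure in every higher integer Sobolev space. (ii) The optimal errors in $L^2$, in $H^1$, and in the energy are fixed, constants included, by the amplitude of the target at contact. For a soft-core ground state, the energy can converge only if the local-energy variance diverges exponentially. (iii) For an interacting gas of arbitrary density, the energy error per particle obeys two-sided logarithmic bounds that are independent of the particle number. The $H^1$ part of (i) combines the known ingredients above with an explicit network. The main new results are (ii) and (iii).

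Section~\ref{sec:closure} defines the network and gives its closure. Section~\ref{sec:cost} states the error laws, and Sec.~\ref{sec:KL} applies them to the Kalmeyer--Laughlin edge tower. Section~\ref{sec:discussion} describes what remains open. All proofs are in the appendices.

\section{ChernFormer: completeness beyond the integrated norm}
\label{sec:closure}

\subsection{The finite network}

Let $N\ge2$ particles have positions $\rr_i$, identified with complex numbers $z_i$. Write $\RR=(\rr_1,\dots,\rr_N)$ and $r_{ij}=|\rr_i-\rr_j|$. The ansatz of Ref.~\cite{BNS} is
\begin{equation}
\begin{gathered}
\Phi=\chi\Psi_{\PF},\qquad
\chi=\frac{\Delta}{|\Delta|},\qquad
\Delta=\prod_{i<j}(z_i-z_j),\\
\Psi_{\PF}=\mathcal E(\RR)\sum_{\alpha}c_\alpha
\det\bigl[\phi^{(\alpha)}_{\mu j}(\RR)\bigr].
\end{gathered}
\label{eq:ansatz}
\end{equation}

We specify the backbone, so that no universality assumption is needed. Particle $j$ starts with a real feature vector $h_j$ that is affine in $\rr_j$. A PsiFormer block \cite{Psiformer}, here without layer normalization, applies
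\begin{equation}
\begin{aligned}
h_j&\mapsto h_j+\sum_{\nu,k}
\operatorname{softmax}_k\bigl(h_j^{T}W^{\rm att}_\nu h_k\bigr)
W^{\rm val}_\nu h_k,\\
h_j&\mapsto h_j+\tanh(Wh_j+b),
\end{aligned}
\label{eq:block}
\end{equation}
where $\nu$ labels the heads. The orbitals in column $j$ are complex affine functions of the final $h_j$. The symmetric prefactor is
\begin{equation}
\mathcal E=\mathcal B\,|\Delta|^{2m}\ee^{-|\RR|^2/2},
\qquad m=0,1,2,\dots
\end{equation}
On the plane $\mathcal B=1$. In a box, $\mathcal B$ is a product of identical smooth one-particle factors that are positive inside and zero outside. We need $m>0$ only when second or higher derivatives are measured. A \emph{finite ChernFormer} is any state of this form with finite depth, width, and number of determinants.

The \emph{slope} $L[\Phi]$ is the Lipschitz constant of the backbone $\Psi_{\PF}=\chi^*\Phi$ on $\mathbb R^{2N}$. For a pair $q=(i,j)$, put $w_q=(z_i-z_j)/\sqrt2$. Then $d_q=|w_q|$ is the distance from $\RR$ to the collision plane $\Sigma_q=\{z_i=z_j\}$. Let $\Sigma=\bigcup_q\Sigma_q$, let $\Omega$ be its complement, and let $d=\min_qd_q$. The backbone vanishes on $\Sigma$ by antisymmetry, so
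\begin{equation}
|\Phi(\RR)|\le L[\Phi]\,d(\RR).
\label{eq:hole}
\end{equation}

All infima below run over finite ChernFormers. The lower bounds in Theorems~\ref{thm:slope}--\ref{thm:gas} remain true for any Lipschitz antisymmetric backbone, whatever its architecture. The upper bounds use two blocks and one determinant.

\subsection{The exact closure}

Let $H^s_S$ be the symmetric part of the Sobolev space $H^s(\mathbb R^{2N})$, with $\|u\|_{H^1}^2=\|u\|_2^2+\|\nabla u\|_2^2$. We consider bosonic Hamiltonians
\begin{equation}
\begin{gathered}
H=\tfrac12(-\ii\nabla-\mathbf A)^2+V(\RR),\\
0\le V\le C(1+|\RR|)^{n}\Bigl(1+\sum_{i<j}r_{ij}^{-1}\Bigr),
\end{gathered}
\label{eq:H}
\end{equation}
for some $C$ and $n$. Here $V$ is symmetric and $\mathbf A$ is a linear vector potential of a uniform field, possibly zero. Harmonic traps and Coulomb repulsion are included. The operator is defined by its quadratic form, and the energy norm is $\langle u,(H+1)u\rangle^{1/2}$.

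\begin{theorem}
\label{thm:closure}
(a) Finite ChernFormers with two blocks, one determinant, and $m=0$ are dense in $H^1_S$. They are also dense, in the energy norm, among all finite-energy states of Eq.~\eqref{eq:H}.

(b) Let $k\ge2$ be an integer. A state $\Psi\in H^k_S$ is an $H^k$ limit of finite ChernFormers if and only if
\begin{equation}
\partial^\alpha\Psi\big|_\Sigma=0
\quad\text{for all }|\alpha|\le k-2.
\label{eq:traces}
\end{equation}

(c) Finite ChernFormers are not dense in $H^s_S$ for any real $s>1$.
\end{theorem}

The restrictions in Eq.~\eqref{eq:traces} are understood quasi-everywhere, as in Ref.~\cite{Hedberg}. For smooth $\Psi$ they are ordinary restrictions. Part (a) makes the energy statement of Ref.~\cite{BNS} unconditional and extends it to every finite-energy target. Part (b) shows that the fermionic $H^2$ completeness of Ref.~\cite{CarleoRossi} does not survive flux attachment.

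\section{Condensates and the price of the contact hole}
\label{sec:cost}

\subsection{How steep must the backbone be?}

Call a bosonic target $\Psi$ \emph{regular} if it is Lipschitz and $|\Psi|+|\nabla\Psi|$ decays faster than every power of $|\RR|$. Cusps are allowed. Its contact integrals are
\begin{align}
\cC_n[\Psi]&=\sum_q\int_{\Sigma_q}|\Psi|^n
\label{eq:contact}\\
&=N(N-1)\!\int|\Psi(\rr,\rr,\rr_3,\dots)|^n\,
\dd^2r\,\dd^2r_3\cdots\dd^2r_N,\nonumber
\end{align}
where the first line uses Euclidean surface measure. For a normalized state, $\cC_2$ is the integrated pair density at zero separation. The best squared errors at slope $L$ are
\begin{equation}
\varepsilon_k(L)=\inf_{L[\Phi]\le L}\|\Psi-\Phi\|_{H^k}^2,
\qquad k=0,1.
\end{equation}

\begin{theorem}
\label{thm:slope}
Let $\Psi$ be regular. If $\cC_2>0$, then as $L\to\infty$,
\begin{align}
\varepsilon_0(L)&=\frac{\pi\,\cC_4+o(1)}{6L^2},
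\label{eq:L2law}\\
\varepsilon_1(L)&=\frac{2\pi\,\cC_2}{\ln L+\ln\ln L+O(1)}.
\label{eq:H1law}
\end{align}
If $\cC_2=0$, both errors are zero for all sufficiently large $L$.
\end{theorem}

The remainders depend on $\Psi$. Because the one in Eq.~\eqref{eq:H1law} is bounded, the law can be inverted up to a constant factor. A squared error $\varepsilon$ requires a slope of order $\varepsilon^{-1/2}$ in $L^2$, but of order $\varepsilon\exp(2\pi\cC_2/\varepsilon)$ in $H^1$. A good overlap is thus exponentially cheaper than a good gradient.

The slope also bounds the size of the network. Suppose that Eq.~\eqref{eq:block} is applied $n\ge1$ times. Let $B\ge2$ bound the width, the numbers of heads and determinants, and the magnitude of every weight. Appendix~\ref{app:network} shows that $\ln L[\Phi]\le Cn^2\ln B$. For a regular target with $\cC_2>0$, it follows that
\begin{equation}
\|\Psi-\Phi\|_{H^1}^2\ge\frac{c}{n^2\ln B},
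\label{eq:size}
\end{equation}
where $c>0$ depends only on $\Psi$ and $m$. At fixed depth, the size or the weights must grow exponentially in the inverse squared error.

\subsection{Can the energy and its variance be small together?}

For a normalized state, let $\sigma[\Phi]=\|(H-\langle H\rangle_\Phi)\Phi\|_2$, with $\sigma=\infty$ outside the domain of $H$. This is the standard deviation of the local energy $H\Phi/\Phi$ sampled in variational Monte Carlo. Let $E_0$ be the ground-state energy. Denote by $\delta_{\rm slope}(x)$ and $\delta_{\rm var}(x)$ the infima of $\langle H\rangle_\Phi-E_0$ over normalized states with $L[\Phi]\le x$ and with $\sigma[\Phi]\le x$, respectively.

\begin{theorem}
\label{thm:variance}
Let $H$ be as in Eq.~\eqref{eq:H}. Assume that $E_0$ is an isolated eigenvalue of finite multiplicity with regular eigenfunctions. Let $\cC_*$ be the minimum of $\cC_2$ over normalized ground states. If $\cC_*>0$, then as $x\to\infty$ both $\delta_{\rm slope}$ and $\delta_{\rm var}$ satisfy
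\begin{equation}
\delta(x)=\frac{\pi\,\cC_*}{\ln x+\ln\ln x+O(1)}.
\label{eq:energylaw}
\end{equation}
\end{theorem}

Equivalently, the smallest fluctuation compatible with an energy error at most $\delta$ is
\begin{equation}
\sigma_{\min}(\delta)\asymp\delta\,\exp(\pi\cC_*/\delta),
\qquad\delta\to0,
\label{eq:tradeoff}
\end{equation}
where $\asymp$ means that the ratio lies between two positive constants. No restriction on the network size or slope enters Eq.~\eqref{eq:tradeoff}. An exact eigenstate has zero variance, yet along every sequence of ChernFormers whose energy tends to $E_0$ the variance diverges.

For example, free bosons in the trap $V=|\RR|^2/2$ have a Gaussian condensate with $\cC_*=N(N-1)/(2\pi)$. In this case $\sigma_{\min}\asymp\delta\exp[N(N-1)/(2\delta)]$.

\subsection{Does the cost grow with the particle number?}

In a large system the relevant accuracy is the energy per particle. Place $N$ bosons in an open square $D$ of area $N$ with Dirichlet walls. Any other density reduces to this one by a change of length unit. Let $E_N$ be the ground-state energy of
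\begin{equation}
H_N=-\tfrac12\sum_i\nabla_i^2+\sum_{i<j}v(r_{ij}).
\end{equation}

The intensive counterpart of $L$ is the \emph{pair slope} $K[\Phi]$, defined by
\begin{equation}
K[\Phi]^2=\sup_{b>0}\frac1{Nb^4}
\int|\Phi|^2\sum_{i<j}\mathbf 1(r_{ij}<b).
\label{eq:K}
\end{equation}
In a homogeneous gas, a bound $g^{(2)}(r)\le\kappa^2r^2$ gives $K^2\le\pi\kappa^2/4$. Every finite ChernFormer has finite pair slope by Eq.~\eqref{eq:hole}. Let $E_N(K)$ be the infimum of the energy over normalized states with $K[\Phi]\le K$.

\begin{theorem}
\label{thm:gas}
(a) Let $v\ge0$ be bounded and of finite range, with $v\ge v_0>0$ near the origin. There are positive constants $c$, $C$, $N_*$, and $K_*$, depending only on $v$, such that
\begin{equation}
\frac{c}{\ln K}\le\frac{E_N(K)-E_N}{N}\le\frac{C}{\ln K}
\label{eq:gaslaw}
\end{equation}
for all $N\ge N_*$ and $K\ge K_*$.

(b) For $v=0$, the lower and upper limits of $E_N(K)/N$ as $N\to\infty$ both have the form
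\begin{equation}
\frac{\pi}{\ln K+\frac32\ln\ln K+O(1)},\qquad K\to\infty.
\label{eq:ideal}
\end{equation}
\end{theorem}

Part (a) requires neither weak coupling nor low density, and it assumes no gap and no condensation. One value of $K$ delivers a prescribed energy per particle at every large size. This does not follow from the fixed-$N$ construction of Ref.~\cite{BNS}, whose holes shrink with $N$ so that no pair is likely to lie in one.

\section{Kalmeyer--Laughlin edge states as the zero-contact case}
\label{sec:KL}

The benchmark states of Ref.~\cite{BNS} are the Kalmeyer--Laughlin liquid \cite{KL} and its center-of-mass descendants,
\begin{equation}
\Psi_p=\Bigl(\sum_iz_i\Bigr)^{p}\Delta^2\,
\ee^{-|\RR|^2/4\ell_B^2},\qquad p=0,1,2,\dots
\end{equation}
Each $\Psi_p$ is regular and has $\cC_2=0$. By Theorem~\ref{thm:slope}, it is an $H^1$ limit of finite ChernFormers whose slopes stay bounded. Its first derivatives also vanish on $\Sigma$, while its second derivatives do not. By Theorem~\ref{thm:closure}, it is an $H^k$ limit exactly for the integers $k\le3$.

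Condensates and these chiral liquids belong to the same $L^2$ closure, but their costs differ. Accuracy on the edge tower therefore does not test the exponential cost of a soft-core state.

\section{Discussion and outlook}
\label{sec:discussion}

The contact amplitude of the target determines the leading error of neural flux attachment. Its fourth power controls the integrated error. Its square controls the gradient error, the variational energy, and the local-energy variance. The logarithmic energy law persists at positive density for interactions of any strength in the class of Theorem~\ref{thm:gas}.

Three matters are not settled here. We have not identified the leading constant in Eq.~\eqref{eq:gaslaw} for an interacting gas. Our constructions have optimal slope and variance, but we do not bound their width, and Eq.~\eqref{eq:size} is only a necessary condition. Finally, the theorems describe the best available state and do not say whether an optimizer finds it.

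\appendix

\section{Construction of the finite network}
\label{app:network}

We use the Vandermonde factorization of Refs.~\cite{Hutter,BNS,CarleoRossi} and the classical production of monomials by finite differences of an activation function \cite{Pinkus}.

\begin{lemma}
\label{lem:network}
Let $\Psi_{\PF}\in C_c^\infty(\Omega\cap\{\mathcal B>0\})$ be antisymmetric, and fix $m$. There are two-block, one-determinant backbones of the form $\Psi_{\PF}+\mathcal B|\Delta|^{2m}T_n$, where $T_n$ is antisymmetric and tends to zero in the Schwartz space.
\end{lemma}

\emph{Proof.} The function $S=\Psi_{\PF}/(\mathcal B|\Delta|^{2m}\Delta)$ is smooth, symmetric, and compactly supported. Its Hermite expansion converges in the Schwartz space. After symmetrization, $S$ is therefore a Schwartz limit of functions $P\ee^{-|\RR|^2/2}$, with $P$ a symmetric polynomial in the real coordinates. It suffices to approximate $P\Delta\,\ee^{-|\RR|^2/2}$ by a network determinant times the Gaussian.

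Say that $f_\lambda$ converges \emph{tamely} to a polynomial $f$ if
\[
|\partial^\alpha(f_\lambda-f)(x)|\le C_\alpha\lambda(1+|x|)^{n_\alpha}
\]
for every $\alpha$ and $0<\lambda\le1$. By the product and chain rules, tame convergence is preserved by sums, products, and compositions. It becomes Schwartz convergence after multiplication by a Gaussian.

Choose $b$ with $\tanh^{(k)}(b)\ne0$. All derivatives of $\tanh$ are bounded, and
\begin{multline*}
\lambda^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\tanh(b+l\lambda t)\\
=t^k\int_{[0,1]^k}\tanh^{(k)}\Bigl(b+\lambda t\sum_ls_l\Bigr)\dd^ks .
\end{multline*}
Thus $t^k$ is a tame limit of linear combinations of $\tanh$ units. Powers of affine forms span all polynomials, so the same is true of every polynomial in several variables.

The symmetric polynomial $P$ is a polynomial in finitely many averages $N^{-1}\sum_jx_j^ky_j^l$ \cite{Weyl}. Start with the coordinates in two feature channels and zero in all others. In the first block, switch off attention. Write into unused channels the $\tanh$ units needed for the monomials $x_j^ky_j^l$ and for $z_j,\dots,z_j^{N-1}$.

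In the second block, set $W^{\rm att}=0$. Attention is then a uniform average, and $W^{\rm val}$ writes the approximate averages into unused channels. The last $\tanh$ layer writes the units needed for $P$. The readout forms columns that converge tamely to $(P,z_j,\dots,z_j^{N-1})^T$. Their determinant converges tamely to $\pm P\Delta$, and the determinant weight fixes the sign. \hfill$\square$

The slope of the remainder in Lemma~\ref{lem:network} tends to zero. Moreover, $\chi|\Delta|^{2m}$ is a constant times $\prod_qw_q|w_q|^{2m-1}$. Derivatives of a pair factor are polynomially bounded up to order $2m$ and are $O(1/d_q)$ at order $2m+1$. In a derivative of total order $2m+1$, such a singular term multiplies the undifferentiated $T_n$, which vanishes on $\Sigma_q$. Hence
\begin{equation}
\sup_{\RR}\,(1+|\RR|)^l
\bigl|\partial^\alpha(\chi\mathcal B|\Delta|^{2m}T_n)\bigr|\to0
\label{eq:remainder}
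\end{equation}
for every $l$ and $|\alpha|\le2m+1$. These are also the weak derivatives, because almost every coordinate line misses $\Sigma$. For $m=0$ we obtain convergence in the energy norm. For $m=1$ we obtain convergence in the graph norm $\|u\|_2+\|Hu\|_2$, since $|\Delta|^2$ absorbs the singularities of $V$.

\begin{lemma}
\label{lem:transfer}
Let $\Phi\in L^2$ be symmetric, have finite slope, and vanish for $d<b$, where $b>0$. Then $\Phi$ is an $L^2$ limit of finite ChernFormers $\Phi_n$ on the plane with $\limsup L[\Phi_n]\le L[\Phi]$. The convergence can be taken in $H^1$, in the energy norm, or in the graph norm if $\Phi$ lies in the corresponding space.
\end{lemma}

\emph{Proof.} The function $\Phi$ is bounded. Multiplication by a sufficiently wide smooth radial cutoff increases the slope arbitrarily little and makes an arbitrarily small change in each listed norm. Near the resulting support, $\chi$ is smooth and $V$ is bounded. In the graph-norm case the truncated function is therefore in $H^2$. Mollify its backbone with a radial kernel. This preserves antisymmetry, does not increase the slope, and converges in the required norm. Now apply Lemma~\ref{lem:network} and Eq.~\eqref{eq:remainder}. \hfill$\square$

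We also record the bound behind Eq.~\eqref{eq:size}. After $l$ blocks, the features are at most $B^{C(l+1)}(1+|\RR|)$. At features of size $h$, the Jacobian of a block is at most $B^C(1+h)^2$. The orbitals and their gradients are therefore at most $B^{Cn^2}(1+|\RR|)^{2n+1}$. The Gaussian absorbs all powers of $|\RR|$ at a cost $\ee^{Cn\ln(n+1)}$. Thus $L[\Phi]\le B^{Cn^2}$, with $C$ depending on $N$ and $m$.

\section{Closure in Sobolev norms}

We prove Theorem~\ref{thm:closure}.

\emph{Part (a).} Symmetric $C_c^\infty$ functions are dense in $H^1_S$. They are dense in the energy norm because $C_c^\infty$ is a form core whenever $\mathbf A\in L^2_{\rm loc}$ and $0\le V\in L^1_{\rm loc}$ \cite{SimonForms}. For such a function $\Psi$, the states $F\Psi$ of Appendix~\ref{app:log} lie in $C_c^\infty(\Omega)$ and converge to $\Psi$ in $H^1$ by Eq.~\eqref{eq:upperH1}. The potential term converges by dominated convergence. Lemma~\ref{lem:network} with $m=0$ completes the proof.

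\emph{Part (b), necessity.} Suppose that a finite ChernFormer $\Phi$ lies in $H^k$. Near a point that belongs to only one plane $\Sigma_q$, use orthonormal coordinates $(w,y)$ with $w=w_q$ and $y\in\Sigma_q$. Then $\Phi=(w/|w|)h(w,y)$ with $h$ smooth. Integration against a local test function $\zeta(y)$ gives
\[
\Phi_\zeta=\frac{w}{|w|}h_\zeta\in H^k_{\rm loc}(\mathbb R^2)\subset C^{k-2}.
\]
Assume that the lowest nonzero homogeneous Taylor term $h_j$ of $h_\zeta$ has degree $j\le k-2$. As $t\downarrow0$, $t^{-j}\Phi_\zeta(tw)\to wh_j(w)/|w|$. By Taylor's theorem for $\Phi_\zeta$, this limit is a nonzero polynomial. Then $|w|$ would be a rational function of the two real coordinates, which is false.

Since $\zeta$ is arbitrary, all derivatives of $\Psi_{\PF}$ up to order $k-2$ vanish at such points, and by continuity on all of $\Sigma$. Using $|\partial^\beta\chi|\le Cd^{-|\beta|}$, we find $|\partial^\alpha\Phi|\le Cd^{\,k-1-|\alpha|}$ locally for $|\alpha|\le k-2$. Thus $\Phi$ satisfies Eq.~\eqref{eq:traces}, a condition that is preserved by $H^k$ limits.

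\emph{Part (b), sufficiency.} We use Theorem~1.1 of Hedberg \cite{Hedberg}: if the derivatives of $f\in H^k$ of order at most $k-1$ vanish quasi-everywhere on a closed set, then $f$ is an $H^k$ limit of $C_c^\infty$ functions supported off that set. For $\Sigma$, the condition at order $k-1$ is empty, because planes of codimension two have zero $H^1$ capacity. Equation~\eqref{eq:traces} therefore gives approximants in $C_c^\infty(\Omega)$. Symmetrize them and apply Lemma~\ref{lem:network} with $2m+1\ge k$.

\emph{Part (c).} For $s>1$, restriction is continuous from $H^s$ to $L^2(\Sigma_q)$. It annihilates every ChernFormer in $H^s$, but not a Gaussian.

\section{The sharp law in integrated norm}

We prove Eq.~\eqref{eq:L2law}. For distinct pairs, $w_q$ and $w_{q'}$ are independent linear coordinates. The rapid decay of $\Psi$ then gives
\begin{equation}
\int_{d_q,\,d_{q'}<b}|\Psi|^2\le Cb^4 .
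\label{eq:double}
\end{equation}
Put $k_q=(|\Psi|-Ld_q)_+^2$. Rescaling $w_q$ and using dominated convergence,
\begin{align}
L^2\int k_q&\to\int_{\Sigma_q}\dd y\int\dd^2w\,
\bigl(|\Psi(0,y)|-|w|\bigr)_+^2\nonumber\\
&=\frac\pi6\int_{\Sigma_q}|\Psi|^4 .
\label{eq:cone}
\end{align}

If $L[\Phi]\le L$, Eq.~\eqref{eq:hole} implies
\[
|\Psi-\Phi|^2\ge\max_qk_q\ge\sum_qk_q-\sum_{q<q'}\min(k_q,k_{q'}).
\]
The last sum has integral $O(L^{-4})$ by Eq.~\eqref{eq:double}. This proves the lower bound.

For the upper bound, let $\Pi_t$ be the nearest-point projection of $\mathbb C$ onto the disk $|z|\le t$. It is $1$-Lipschitz. Let $d'$ be the second smallest of the distances $d_q$, with $d'=\infty$ for $N=2$. Set $b=L^{-2/3}$ and
\[
\Phi=\eta\,\Pi_{(Ld-1/L)_+}(\Psi),\quad
\eta=\min\{1,(d'/b-1)_+\}.
\]
This state is symmetric and locally Lipschitz, and it vanishes for $d<L^{-2}$.

Consider a region where $\eta>0$ and $q$ is the unique closest pair. There $\chi^*\Psi=(w_q^*/|w_q|)\psi$ with $|\nabla\psi|\le C/b$. With $\psi\ne0$ held fixed, the backbone divided by $\eta$ is
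\[
\frac{\psi}{|\psi|}\,
\Pi_{|\psi|}\Bigl[(L|w_q|-1/L)_+\frac{w_q^*}{|w_q|}\Bigr],
\]
which is $L$-Lipschitz in $w_q$. The variations of $\psi$ and $\eta$ add at most $C/b$. This bounds the derivative almost everywhere, so $L[\Phi]\le L+CL^{2/3}$.

The region $\eta<1$ contributes $O(b^4)=o(L^{-2})$ to the squared error. Elsewhere
\[
|\Psi-\Phi|^2\le\sum_q\bigl[|\Psi|-(Ld_q-1/L)_+\bigr]_+^2 ,
\]
and each term has the same rescaled limit as in Eq.~\eqref{eq:cone}. Lemma~\ref{lem:transfer} now gives Eq.~\eqref{eq:L2law}.

\section{The logarithmic laws for gradient, energy, and variance}
\label{app:log}

We prove Eq.~\eqref{eq:H1law}, the last statement of Theorem~\ref{thm:slope}, and Theorem~\ref{thm:variance}. The logarithmic comparison function is the one familiar from small-hole perturbation theory \cite{ChavelFeldman,Courtois}. Throughout, $a$ is small, $\ell=\ln(1/a)$, and constants do not depend on $a$.

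\subsection{Circle averages and three estimates}

In the coordinates $(w_q,y)$, define
\[
M_r[\varphi]=\sum_q\int_{\Sigma_q}\dd y\int_0^{2\pi}
\frac{\dd\vartheta}{2\pi}\,\varphi(r\ee^{\ii\vartheta},y).
\]
For regular $\Psi$, $M_r[|\Psi|^2]=\cC_2+O(r)$. Put
\[
g_a(r)=\min\{\ell,\ln_+(1/r)\},\quad
g=\sum_qg_a(d_q),\quad G=g\Psi .
\]
Write $\nabla_A=\nabla-\ii\mathbf A$ and $\|u\|_A^2=\|u\|_2^2+\|\nabla_Au\|_2^2$. We treat together two cases of the form
\[
Q(u,u')=\int(\nabla_Au)^*\!\cdot\nabla_Au'+\mathcal V\,u^*u',
\quad Q[u]=Q(u,u).
\]
In case I, $\mathbf A=0$ and $\mathcal V=1$. In case II, $\mathcal V=2(V-E_0)$. We claim that
\begin{gather}
Q[G]=2\pi\cC_2\ell+O(1),\label{eq:est1}\\
M_a[G^*\Psi]=\cC_2\ell+O(1),\label{eq:est2}\\
\bigl|Q(u,G)-2\pi M_a[u^*\Psi]\bigr|\le C\|u\|_A\label{eq:est3}
\end{gather}
for every $u$ in the form domain.

A rapidly decaying weight makes $1/(d_qd_{q'})$ integrable for $q\ne q'$. It makes $(1+\ln_+^2d_q^{-1})/d_{q'}$ integrable for all $q,q'$. Thus every term of $Q[G]$ is bounded except the diagonal part of $\int|\Psi|^2|\nabla g|^2$. That part equals $2\pi\int_a^1M_r[|\Psi|^2]\,\dd r/r$, which proves Eq.~\eqref{eq:est1}.

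On the cylinder $d_q=a$, the pair $q$ contributes $\ell$ to $g$. Each other pair contributes a logarithm whose weighted integral over $y$ is uniformly bounded. This proves Eq.~\eqref{eq:est2}.

For Eq.~\eqref{eq:est3}, the product rule gives
\begin{align*}
Q(u,G)={}&\int\nabla(u^*\Psi)\cdot\nabla g
+\int g\,(\nabla_Au)^*\!\cdot\nabla_A\Psi\\
&+\int u^*\bigl(\mathcal Vg\Psi-\nabla_A\Psi\cdot\nabla g\bigr).
\end{align*}
The first integral is $2\pi(M_a-M_1)[u^*\Psi]$, and
\[
|M_1|\le\int_1^2(|M_r|+|\partial_rM_r|)\,\dd r\le C\|u\|_A .
\]
In the plane, the radial unit vector has divergence $1/r$. Integration by parts therefore gives $\int|u|^2/d_q\le2\|u\|_2\|\nabla_Au\|_2$. Together with the integrability statements above and Cauchy--Schwarz, this bounds the other two integrals by $C\|u\|_A$.

\subsection{Lower bounds}

Given a large budget $x$, choose $\ell$ so that $x=\ee^\ell/\ell=1/(a\ell)$. Then $\ell=\ln x+\ln\ln x+o(1)$.

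In case I, $\Psi$ is the target. In case II, let $\Phi$ be normalized with energy error $\delta$. We may assume $\delta\le1$. Take $\Psi=P_0\Phi$, where $P_0$ projects onto the ground space. That space is finite dimensional, so all constants are uniform over its unit ball.

We first show that either budget forces
\begin{equation}
\bigl|M_a[\Phi^*\Psi]\bigr|\le C/\ell .
\label{eq:smallmean}
\end{equation}
If $L[\Phi]\le x$, this follows at once from Eq.~\eqref{eq:hole}. If $\sigma[\Phi]\le x$, we use second derivatives, in the spirit of the Brezis--Gallou\"et inequality \cite{BG}. Testing the weak equations for $\Phi$ and $\Psi$ against localized copies of each other gives, in distributions,
\begin{align*}
\nabla^2(\Phi^*\Psi)={}&-2[(H-E_0)\Phi]^*\Psi
+2(\nabla_A\Phi)^*\!\cdot\nabla_A\Psi\\
&+4(V-E_0)\Phi^*\Psi .
\end{align*}
Here $\|(H-E_0)\Phi\|_2\le x+1$, while $\|\nabla_A\Phi\|_2$ and $\|V^{1/2}\Phi\|_2$ are bounded. On the tube $d_q<r\le1$, the norms of $\Psi$ and $\nabla_A\Psi$ are $O(r)$, and that of $V^{1/2}\Psi$ is $O(r^{1/2})$. The divergence theorem and Cauchy--Schwarz give
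\[
2\pi r\,\bigl|\partial_rM_r[\Phi^*\Psi]\bigr|\le C(xr+r^{1/2}).
\]
Since $\Phi$ is bounded, continuous, and zero on $\Sigma$, $M_r[\Phi^*\Psi]\to0$ as $r\to0$. Integration gives $|M_a|\le C(xa+a^{1/2})$, which proves Eq.~\eqref{eq:smallmean}.

Now set $u=\Psi-\Phi-G/\ell$. Equations~\eqref{eq:est2} and \eqref{eq:smallmean} give $M_a[u^*\Psi]=O(1/\ell)$. Expanding the form and using Eqs.~\eqref{eq:est1} and \eqref{eq:est3},
\begin{equation}
Q[\Psi-\Phi]\ge\frac{2\pi\cC_2}{\ell}-\frac{C}{\ell^2}
-\frac C\ell\|u\|_A+Q[u].
\label{eq:square}
\end{equation}
In case I, $\|u\|_A^2=Q[u]$. In case II, let $\gamma$ be the gap above $E_0$. Then $P_0u=-P_0G/\ell$ has norm $O(1/\ell)$, and
\begin{align*}
\|u\|_2^2&\le Q[u]/(2\gamma)+\|P_0u\|_2^2,\\
\|u\|_A^2&\le Q[u]+(2E_0+1)\|u\|_2^2 .
\end{align*}
In both cases $\|u\|_A\le C(Q[u]^{1/2}+1/\ell)$. Completing the square in Eq.~\eqref{eq:square} yields
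\begin{equation}
Q[\Psi-\Phi]\ge2\pi\cC_2[\Psi]/\ell-C/\ell^2 .
\end{equation}
In case I this is the lower bound in Eq.~\eqref{eq:H1law}. In case II the left side equals $2\delta$, and $\cC_2[\Psi]\ge\cC_*\|\Psi\|_2^2\ge\cC_*(1-\delta/\gamma)$. Hence $\delta\ge\pi\cC_*/\ell-C/\ell^2$, the lower bound in Eq.~\eqref{eq:energylaw}.

\subsection{Upper bounds}

Fix a nonnegative $\beta\in C_c^\infty(0,1)$ of integral one. Smooth the logarithmic hole by setting
\[
f(r)=1-\frac1\ell\int_0^1\beta(s)\,g_a(r\ee^{-s})\,\dd s,
\qquad F=\prod_qf(d_q).
\]
Then $f$ is smooth, vanishes for $r\le a$, and equals one for $r\ge\ee$. Directly from the definition,
\begin{equation}
\begin{gathered}
0\le f'\le\frac1{\ell r},\qquad
0\le\frac fr\le\frac1{a\ell},\\
0\le1-f\le\frac{\ln_+(\ee/r)}{\ell},\\
\nabla^2f=\frac{\beta(\ln(r/a))-\beta(\ln r)}{\ell r^2}.
\end{gathered}
\label{eq:fbounds}
\end{equation}
As in the proof of Eq.~\eqref{eq:est1}, only the diagonal gradient terms exceed $O(\ell^{-2})$. Therefore
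\begin{align}
\|\Psi\nabla F\|_2^2&\le2\pi\cC_2/\ell+C/\ell^2,
\label{eq:uppergrad}\\
\|\Psi-F\Psi\|_{H^1}^2&\le2\pi\cC_2/\ell+C/\ell^2 .
\label{eq:upperH1}
\end{align}
Also $\|F\Psi\|_2^2=\|\Psi\|_2^2+O(1/\ell)$. The backbone satisfies
\[
|\nabla(\chi^*F\Psi)|\le|\nabla\Psi|
+|\Psi|\sum_q\Bigl[f'(d_q)+\frac{f(d_q)}{d_q}\Bigr]
\le\frac{C}{a\ell}.
\]
Choose $\ell$ so that $L$ is a sufficiently large fixed multiple of $1/(a\ell)$. Then $\ell=\ln L+\ln\ln L+O(1)$, and Lemma~\ref{lem:transfer} completes the proof of Eq.~\eqref{eq:H1law}. If $\cC_2=0$, then $|\Psi|\le Cd$, so the slope stays bounded as $a\to0$. This proves the last statement of Theorem~\ref{thm:slope}.

For Theorem~\ref{thm:variance}, take a normalized ground state with $\cC_2=\cC_*$. The eigenvalue equation gives
\begin{gather*}
\langle F\Psi,(H-E_0)F\Psi\rangle=\tfrac12\|\Psi\nabla F\|_2^2,\\
(H-E_0)F\Psi=-\tfrac12\Psi\nabla^2F-\nabla F\cdot\nabla_A\Psi .
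\end{gather*}
By Eq.~\eqref{eq:uppergrad}, the normalized energy error is at most $\pi\cC_*/\ell+C/\ell^2$. In the second identity, terms containing $\nabla^2f$ have norm at most $C/(a\ell)$ by Eq.~\eqref{eq:fbounds}. The others contain one factor $f'$, or two such factors for distinct pairs. They are bounded because $\int|f'|^2\dd^2w\le C/\ell$. Thus the slope and $\sigma$ are both at most $C/(a\ell)$. Lemma~\ref{lem:transfer}, used in the graph norm, completes the proof.

\section{Bounds uniform in the particle number}

We prove Theorem~\ref{thm:gas}. Again $\ell=\ln(1/a)$, and constants now depend only on $v$. We use two auxiliary pair potentials,
\[
W_a(r)=a^2r^{-4},\qquad U_a(r)=a^{-2}\mathbf 1(r<a).
\]
The notation $\sum U$ means $\sum_{i<j}U(r_{ij})$. Each Hamiltonian below has a nonnegative symmetric ground state, which also minimizes the energy when no symmetry is imposed. We use this standard fact and the Feynman--Kac formula \cite{SimonFK}.

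Two preliminary facts are needed. First, for any normalized bosonic $\Psi\in H^1_0(D^N)$,
\begin{equation}
\bigl\langle\textstyle\sum r^{-4}\bigr\rangle_\Psi<NK^2
\ \Longrightarrow\ E_N(K)\le\langle H_N\rangle_\Psi .
\label{eq:boxtransfer}
\end{equation}
Indeed, $K[\cdot]$ is a seminorm and $NK[\Psi]^2\le\int|\Psi|^2\sum r^{-4}$. Multiply $\Psi$ by $\min\{1,(d/b-1)_+\}$, whose squared gradient is at most $16b^2d^{-4}$. As $b\to0$, the product converges to $\Psi$ in $H^1$ and in this weighted norm. It can in turn be approximated by symmetric functions in $C_c^\infty(D^N\cap\{d>b/2\})$. Lemma~\ref{lem:network} then applies, because in a fixed box $K[\cdot]$ is bounded by a multiple of the slope.

Second, under the assumptions of part (a), tile the plane by cells so small that $v\ge v_0$ for any pair in one cell. The cell occupations obey $\sum_cn_c^2\le N+(2/v_0)\sum v$. Any state of energy $O(N)$ therefore satisfies
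\begin{equation}
\sum_c\langle n_c^2\rangle\le CN .
\label{eq:cells}
\end{equation}

\subsection{Upper bound for the interacting gas}

Let $E_n^a$ and $\Psi_n^a$ be the ground-state energy and ground state of $n\le N$ particles in $D$ with interaction $v+W_a$. The goal is the estimate
\begin{equation}
\bigl\langle\textstyle\sum W_a\bigr\rangle_{\Psi_N^a}\le CN/\ell^2 .
\label{eq:Wbound}
\end{equation}

\emph{Step 1: adding a particle.} The lowest normalized Dirichlet orbital $\phi$ satisfies $\phi^2\le4/N$ and $\|\nabla\phi\|_2^2=2\pi^2/N$. As in Dyson's nearest-neighbor construction \cite{Dyson}, put
\[
\Theta=\phi(\rr_n)\min\bigl\{1,(10\min_{j<n}r_{jn}-1)_+\bigr\}.
\]
For fixed positions of the other particles, $\int\Theta^2\dd^2r_n\ge1-4\pi/25>1/3$. The trial state $\Theta\Psi^a_{n-1}$ has unnormalized energy above $E^a_{n-1}$ equal to
\[
\int(\Psi^a_{n-1})^2\Bigl[\tfrac12|\nabla\Theta|^2
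+\Theta^2\sum_{j<n}(v+W_a)(r_{jn})\Bigr].
\]
The $\rr_n$ integral of the gradient term is bounded. That of the potential term is at most $4\int_{r>1/10}(v+W_1)\,\dd^2r$ for $a\le1$. Hence there is a constant $\mu\ge\pi^2$ with
\[
E^a_n-E^a_{n-1}\le\mu,\qquad E_N^a\le\mu N .
\]

\emph{Step 2: the pair amplitude.} Write $\rr=\rr_1-\rr_2$ and $\xx=(\rr_1+\rr_2)/2$, extend $\Psi_N^a$ by zero, and define $u\ge0$ by
\[
u(\rr)^2=\binom N2\int(\Psi^a_N)^2\,
\dd^2x\,\dd^2r_3\cdots\dd^2r_N .
\]
The left side of Eq.~\eqref{eq:Wbound} is $\int W_au^2$. The function $u$ lies in the form domain of $h_a=-\nabla^2+W_a$ on $\mathbb R^2$.

In the Feynman--Kac formula for $\Psi_N^a$, drop the walls and all interactions involving particles $1$ and $2$, except $W_a(r_{12})$. This increases the kernel. Take the $L^2$ norm in all variables other than $\rr$. Minkowski's inequality and $E_N^a-E_{N-2}^a\le2\mu$ give
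\begin{equation}
u\le\ee^{2\mu t}\ee^{-th_a}u,\qquad t>0 .
\label{eq:sub}
\end{equation}
This is a pair version of the Schr\"odinger inequality of Ref.~\cite{HO}.

By Eq.~\eqref{eq:cells} and $2n_cn_{c'}\le n_c^2+n_{c'}^2$, the integral of $u^2$ over any unit disk is at most $CN$. Take $t=1$ in Eq.~\eqref{eq:sub} and bound the kernel by the free heat kernel. It follows that $\|u\|_\infty^2\le CN$. Letting $t\to0$ instead shows that $(h_a-2\mu)u\le0$ against nonnegative test functions in the form domain.

\emph{Step 3: comparison.} Let $k(r)=\mathrm K_0(a/r)$, where $\mathrm K_0$ is the modified Bessel function. Then $k$ is increasing, flat at the origin, and satisfies $h_ak=0$. On the disk $r<r_0=\mu^{-1/2}$, the function $s=(2-\mu r^2)k$ obeys
\[
h_as=4\mu k+4\mu rk'\ge2\mu s .
\]
The function $\varphi=[u-\|u\|_\infty s/k(r_0)]_+$ vanishes on the boundary of this disk. Testing both differential inequalities with it gives $\int|\nabla\varphi|^2\le2\mu\int\varphi^2$. The lowest Dirichlet eigenvalue of the disk exceeds $5\mu$, so $\varphi=0$.

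Since $k(r_0)=\ell+O(1)$, we obtain $u^2\le CNk^2/\ell^2$ for $r<r_0$. Finally,
\[
\int W_ak^2=2\pi\int_0^\infty t\,\mathrm K_0(t)^2\dd t=\pi,
\]
and the region $r>r_0$ contributes $O(Na^2)$ to $\int W_au^2$. This proves Eq.~\eqref{eq:Wbound}.

\emph{Step 4: integration over the core size.} The energy $E_N^a$ is concave in $a^2$, and its derivative is $\langle\sum r^{-4}\rangle$ almost everywhere. It tends to $E_N$ as $a\to0$, because Eq.~\eqref{eq:upperH1} makes collision-free test functions dense. Hence
\[
E_N^a-E_N\le\int_0^a\frac{2CN\,\dd a'}{a'\ln^2(1/a')}
=\frac{2CN}{\ell}.
\]
Choose $a=1/K$. For large $K$, Eq.~\eqref{eq:Wbound} gives $\langle\sum r^{-4}\rangle<NK^2$. Equation~\eqref{eq:boxtransfer} then gives $E_N(K)\le E_N^a$, which proves the upper bound in Eq.~\eqref{eq:gaslaw}.

\subsection{Lower bound for the interacting gas}

Let $\tilde E$ and $\tilde\Psi$ be the ground-state energy and ground state for the interaction $\tilde v=v+U_a/\ell$, where $\ell\ge1$. We show below that for $N\ge N_*$,
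\begin{equation}
\bigl\langle\textstyle\sum U_a\bigr\rangle_{\tilde\Psi}\ge c_1N,
\label{eq:positivecontact}
\end{equation}
with $c_1>0$ and $N_*$ independent of $a$. Any normalized $\Phi$ with $K[\Phi]\le K$ has $\langle\sum U_a\rangle_\Phi\le NK^2a^2$. Therefore
\[
\langle H_N\rangle_\Phi+\frac{NK^2a^2}{\ell}
\ge\tilde E\ge E_N+\frac{c_1N}{\ell}.
\]
The choice $K^2a^2=c_1/2$ gives the lower bound in Eq.~\eqref{eq:gaslaw}.

To prove Eq.~\eqref{eq:positivecontact}, note first that the trial state $\prod_i\phi(\rr_i)$ gives $\tilde E\le CN$. Thus Eq.~\eqref{eq:cells} holds for $\tilde\Psi$. Take $N$ Brownian paths on $-1\le t\le1$, with Lebesgue measure for their starting points. Restrict them to $D$ and give them the weight
\[
\ee^{2\tilde E}\,\tilde\Psi(\RR(-1))\,\tilde\Psi(\RR(1))\,
\exp\Bigl(-\int_{-1}^1\textstyle\sum\tilde v\,\dd t\Bigr).
\]
This is a probability measure with marginal $\tilde\Psi^2$ at every time. Put $\tau(t)=|t|(1-|t|)$ and
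\[
\theta(t)=\|v\|_\infty+\ell^{-1}\min\{a^{-2},1/\tau(t)\}.
\]
The factor $1/\ell$ ensures that $\int_{-1}^1\theta\,\dd t\le C$.

Let $\varrho\ge1$ exceed the range of $v$, and let $\Lambda>0$. Call particle $i$, with $\xx=\rr_i(0)$, \emph{good} if the following four conditions hold.
\begin{enumerate}
\item Both endpoints $\rr_i(\pm1)$ are within $\varrho$ of $\xx$.
\item Another particle is within $\varrho$ of $\xx$ at time zero.
\item The disk of radius $3\varrho$ about $\xx$ lies in $D$.
\item $\int\theta(t)\nu_i(t)\dd t\le\Lambda$, where $\nu_i(t)$ counts the other particles within $4\varrho$ of $\xx$ at time $t$.
\end{enumerate}

We bound the expected number of particles that fail each condition. Let $X$ be one Cartesian coordinate and let $\tilde H$ be the Hamiltonian with interaction $\tilde v$. Then
\begin{align*}
\mathbb E|X(\pm1)-X(0)|^2
&=2\langle X\tilde\Psi,(1-\ee^{\tilde E-\tilde H})X\tilde\Psi\rangle\\
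&\le2\langle X\tilde\Psi,(\tilde H-\tilde E)X\tilde\Psi\rangle=1 .
\end{align*}
By Chebyshev's inequality, the first condition fails for at most $4N/\varrho^2$ particles on average. Particles failing the second carry disjoint disks of radius $\varrho/2$, so there are at most $6N/\varrho^2$ of them when $N\ge\varrho^2$.

The boundary strip meets at most $C_\varrho\sqrt N$ cells. By Eq.~\eqref{eq:cells} and Cauchy--Schwarz, the third condition fails for at most $C_\varrho N^{3/4}$ particles on average. Equation~\eqref{eq:cells} at times $0$ and $t$ gives $\mathbb E\sum_i\nu_i(t)\le C_\varrho N$, so the fourth fails for at most $C_\varrho N/\Lambda$ on average. Choose $\varrho$, then $\Lambda$ and $N_*$, so that the expected number of good particles is at least $N/2$.

Now condition on all paths except path $i$, and on its two endpoints. Path $i$ is then a Brownian bridge reweighted by
\[
Y=\mathbf 1(\text{path in }D)\,
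\exp\Bigl(-\int\sum_{j\ne i}\tilde v(r_{ij})\,\dd t\Bigr)\le1 .
\]
The normalizing constant is at most one. The conditional density of the midpoint at $\yy$ is therefore at least the free bridge density at $\yy$ times $\mathbb E_{\yy}Y$. Here $\mathbb E_{\yy}$ refers to the free bridge pinned at $\yy$ at time zero.

Suppose that the conditioning data come from a realization in which $i$ is good, with center $\xx$, and let $|\yy-\xx|\le2\varrho$. The free density at $\yy$ is at least some $c_\varrho>0$. The pinned bridge stays within $3\varrho$ of $\xx$ with probability at least some $p_0>0$ depending only on $\varrho$. On that event it stays in $D$ and interacts only with the $\nu_i(t)$ nearby particles.

At time $t$, the pinned bridge has density at most $1/(2\pi\tau(t))$. Its mean interaction with any one given particle is thus at most $\theta(t)$. The expected total interaction on the staying event is at most $\Lambda$, and Jensen's inequality gives $\mathbb E_{\yy}Y\ge p_0\ee^{-\Lambda/p_0}$.

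Integrate $\yy$ over the disk of radius $a$ around the neighbor supplied by the second condition. Whenever $i$ is good, the conditional expectation of $\sum_{j\ne i}U_a(r_{ij})$ at time zero is then at least $\pi c_\varrho p_0\ee^{-\Lambda/p_0}$. Taking expectations and summing over $i$ proves Eq.~\eqref{eq:positivecontact}.

\subsection{The ideal gas}

We use Theorem~1.1 of Ref.~\cite{FGJMO}. Let $v\ge0$ be radial with scattering length $a_s$, and suppose that $v(r)\le C_0r^{-2}(a_s/r)^{\eta_0}$ for $r\ge C_0a_s$, with fixed $C_0,\eta_0>0$. At unit density, the Dirichlet thermodynamic energy per particle of $-\sum_i\nabla_i^2+\sum v$ is then $4\pi y+O(y^2)$ as $a_s\to0$, where $1/y=|\ln a_s^2|+\ln|\ln a_s^2|$.

Fixed positive multiples of $U_a$ and $W_a$ satisfy this hypothesis, and by scaling their scattering lengths are constant multiples of $a$. In our units, each of the interactions $U_a$, $W_a$, and $W_a/2$ therefore has thermodynamic energy per particle
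\begin{equation}
\frac{\pi}{\ell+\frac12\ln\ell}+O(\ell^{-2}).
\label{eq:dilute}
\end{equation}

For the lower bound, choose $\ell$ so that $K=\ee^\ell/\ell$. Adding $U_a$ raises the energy of a normalized state with $K[\Phi]\le K$ by at most $N/\ell^2$. Thus $\liminf E_N(K)/N$ is bounded below by an expression of the form \eqref{eq:dilute}.

For the upper bound, use the ground state for $W_a$ as a trial state for $W_a/2$. This bounds $\frac12\langle\sum W_a\rangle$ by the difference of the two ground-state energies. By Eq.~\eqref{eq:dilute}, the difference is at most $CN/\ell^2$ for all large $N$. Equation~\eqref{eq:boxtransfer} applies with $K=C'\ee^\ell/\ell$ and bounds $\limsup E_N(K)/N$ by an expression of the form \eqref{eq:dilute}. In both cases $\ell=\ln K+\ln\ln K+O(1)$, which gives Eq.~\eqref{eq:ideal}.

\begin{thebibliography}{99}
\bibitem{CarleoTroyer} G. Carleo and M. Troyer, Science \textbf{355}, 602 (2017).
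\bibitem{Pfau} D. Pfau, J. S. Spencer, A. G. D. G. Matthews, and W. M. C. Foulkes, Phys. Rev. Research \textbf{2}, 033429 (2020).
\bibitem{Psiformer} I. von Glehn, J. S. Spencer, and D. Pfau, A self-attention ansatz for ab-initio quantum chemistry, arXiv:2211.13672.
\bibitem{BNS} R. Badalyan, K. G. Nazaryan, and T. A. Sedrakyan, Neural flux attachment: From Bose condensates to chiral topological matter, arXiv:2608.06168.
\bibitem{Hutter} M. Hutter, On representing (anti)symmetric functions, arXiv:2007.15298.
\bibitem{Fu} L. Fu, Fermi Sets: Universal and interpretable neural architectures for fermions, arXiv:2601.02508.
\bibitem{CarleoRossi} G. Carleo and R. Rossi, A fixed universal determinant is variationally complete for continuum fermions, arXiv:2608.14476.
\bibitem{LundholmSolovej} D. Lundholm and J. P. Solovej, Ann. Henri Poincar\'e \textbf{15}, 1061 (2014).
\bibitem{ChavelFeldman} I. Chavel and E. A. Feldman, Spectra of manifolds less a small domain, Duke Math. J. \textbf{56}, 399 (1988).
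\bibitem{Courtois} G. Courtois, Spectrum of manifolds with holes, J. Funct. Anal. \textbf{134}, 194 (1995).
\bibitem{LiebYngvason} E. H. Lieb and J. Yngvason, J. Stat. Phys. \textbf{103}, 509 (2001).
\bibitem{FGJMO} S. Fournais, T. Girardot, L. Junge, L. Morin, and M. Olivieri, The ground state energy of a two-dimensional Bose gas, Commun. Math. Phys. \textbf{405}, 59 (2024); arXiv:2206.11100.
\bibitem{AFS} A. Ataei, S. Fournais, and J. P. Solovej, Existence and continuity of the thermodynamic limit for anyons, arXiv:2612.39050.
\bibitem{Hedberg} L. I. Hedberg, Spectral synthesis in Sobolev spaces, and uniqueness of solutions of the Dirichlet problem, Acta Math. \textbf{147}, 237 (1981).
\bibitem{KL} V. Kalmeyer and R. B. Laughlin, Phys. Rev. Lett. \textbf{59}, 2095 (1987).
\bibitem{Pinkus} A. Pinkus, Acta Numerica \textbf{8}, 143 (1999).
\bibitem{Weyl} H. Weyl, \emph{The Classical Groups} (Princeton University Press, 1946), Chap.~II.
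\bibitem{SimonForms} B. Simon, Maximal and minimal Schr\"odinger forms, J. Operator Theory \textbf{1}, 37 (1979).
\bibitem{BG} H. Brezis and T. Gallou\"et, Nonlinear Anal. \textbf{4}, 677 (1980).
\bibitem{SimonFK} B. Simon, \emph{Functional Integration and Quantum Physics} (Academic Press, 1979).
\bibitem{Dyson} F. J. Dyson, Phys. Rev. \textbf{106}, 20 (1957).
\bibitem{HO} M. Hoffmann-Ostenhof and T. Hoffmann-Ostenhof, Phys. Rev. A \textbf{16}, 1782 (1977).
\end{thebibliography}

\end{document}
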